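# PROTO-DIFFERENTIABILITY AND EPI-DIFFERENTIABILITY OF THE SUPPORT FUNCTION: TWO IMPLICATIONS AND TWO MEASURES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $F$ be a Lipschitz mapping from a separable Banach space to the nonempty compact convex subsets of $\mathbb R^n$. If $F$ is proto-differentiable at every point over $\bar x$, we prove that its support function is epi-differentiable at $\bar x$ for the normals at almost every boundary point of $F(\bar x)$, in the sense of surface area. The converse implication holds almost everywhere in the sense of Gauss curvature. When $n\ge2$ and $F(\bar x)$ is a typical convex body, each implication can fail almost everywhere for the other measure.

*Key words and phrases:* Support function, Epi-differentiability, Proto-differentiability, Macbeath region, Optimality conditions.

2020 *Mathematics Subject Classification.* Primary 49J53; Secondary 52A20, 90C31.

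## 1. INTRODUCTION

A convex-valued mapping $F$ can be differentiated through the tangent cones to its graph, or through its support functions $x\mapsto\delta^*_{F(x)}(u)$. Amahroq, Gadhi and Riahi [1, Theorem 3.3] pass from the first derivative to the second, in reflexive spaces, when the support functions of the difference quotients are equi-Lipschitz. Imposed on the whole dual space, this hypothesis bounds the quotients and forces $F(\bar x)$ to be a single point. Our aim is to answer the following question.

*Without such a hypothesis, how much of each kind of differentiability does the other imply?*

We treat Lipschitz mappings on a separable Banach space with compact convex values in $\mathbb R^n$. The point $\bar x$ is fixed and arbitrary. Proto-differentiability at all points over $\bar x$ gives epi-differentiability for the normals at almost every boundary point of $F(\bar x)$. This holds on each singular stratum of the boundary as well, for normals in the relative interior of the normal cone. Conversely, epi-differentiability for almost every $u$ gives proto-differentiability at the point exposed by almost every $u$. For $n\ge2$, these two meanings of "almost every" cannot be exchanged.

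Section 2 fixes the notation and proves an envelope inequality for convex functions. Section 3 derives both implications from it, and Section 4 shows that the exceptional sets are needed. Section 5 gives a Fermat rule and an application to perturbed convex programs.

## 2. PRELIMINARIES

Throughout, $X$ is a separable Banach space. We write $\mathbb B$ and $S$ for the closed Euclidean unit ball and the unit sphere, $\mathcal L$ for Lebesgue measure and $\mathcal H^k$ for Hausdorff measure. The mapping $F$ is defined near $\bar x\in X$, has nonempty compact convex values in $\mathbb R^n$, and satisfies
$$F(x)\subset F(x')+\alpha\|x-x'\|\mathbb B .$$
Put $C:=F(\bar x)$ and $h:=\delta^*_C$, where $\delta^*_A(u):=\sup_{y\in A}\langle u,y\rangle$. Let $N(y)$ be the normal cone to $C$ at $y$, and let $C^u:=\{y\in C:\langle u,y\rangle=h(u)\}$.

For $y\in C$ and $v\in X$, set $D_tF_y(v):=t^{-1}(F(\bar x+tv)-y)$ and
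$$D^+F_y(v):=\limsup_{t\searrow0}D_tF_y(v),\qquad D^-F_y(v):=\liminf_{t\searrow0}D_tF_y(v),$$
in the sense of Painlevé–Kuratowski. Since $F$ is Lipschitz, the graphs of $D^+F_y$ and $D^-F_y$ are the contingent and tangent cones to $\operatorname{Gr}F$ at $(\bar x,y)$. Moreover, $D^+F_y$ has nonempty values and is $\alpha$-Lipschitz.

**Definition 2.1** ([11]). $F$ is *proto-differentiable* at $(\bar x,y)$ if $D^+F_y=D^-F_y$. The common mapping is denoted by $DF_y$.

Next put
$$q_t(u,v):=t^{-1}\big(\delta^*_{F(\bar x+tv)}(u)-h(u)\big),\qquad q^+:=\limsup_{t\searrow0}q_t,\qquad q^-:=\liminf_{t\searrow0}q_t .$$
The functions $q_t(u,\cdot)$ are $\alpha|u|$-Lipschitz, so their epi-convergence in the norm topology is the same as pointwise convergence. Thus $\delta^*_{F(\cdot)}(u)$ is *epi-differentiable* at $\bar x$ exactly when $q^+(u,\cdot)=q^-(u,\cdot)$. It is then epi-regular in the sense of [1], and we denote its epi-derivative by $q(u,\cdot)$.

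For $u\in N(y)$ we have $q_t(u,v)=\delta^*_{D_tF_y(v)}(u)$. Hence, with matching signs,
$$\langle u,w\rangle\le q^\pm(u,v)\qquad\text{for all }u\in N(y),\ w\in D^\pm F_y(v).\tag{2.1}$$

**Definition 2.2.** Let $\Sigma_k:=\{y\in\partial C:\dim N(y)=n-k\}$ for $0\le k\le n-1$. A set $A\subset\partial C$ is *negligible* if $\mathcal H^k(A\cap\Sigma_k)=0$ for every $k$. It has *zero Gauss curvature* if $\mathcal L\big(\bigcup_{y\in A}N(y)\big)=0$.

For a convex function $f:\mathbb R^d\to\mathbb R$ and $r>0$, define
$$\Delta(\xi,z):=f(\xi+z)+f(\xi-z)-2f(\xi),\qquad M(\xi,r):=\{z\in\mathbb B:\Delta(\xi,z)\le r\}.$$
The set $M(\xi,r)$ is a symmetric compact convex neighbourhood of $0$, and $\Delta(\xi,sz)\le s\Delta(\xi,z)$ for $0\le s\le1$. These sets are functional versions of Macbeath regions. The next lemma combines their overlap property, due for convex bodies to Ewald, Larman and Rogers [8], with Vitali's selection argument. It needs no doubling condition of the kind used for sections of convex functions in [5].

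**Lemma 2.3.** *Let $0<\delta\le\frac12$ and $\Lambda\ge1$. Suppose that a compact set $Q$ is covered by sets $\xi_i+\Lambda\operatorname{int}M_i$, where $M_i=M(\xi_i,r_i)$. Then some finite union of the sets $\xi_i+\delta M_i$ has measure at least $(\delta/(25\Lambda))^d\mathcal L(Q)$.*

*Proof.* We first show that
$$\eta\in\xi+\tfrac12M(\xi,r)\ \Longrightarrow\ \tfrac14M(\xi,r)\subset M(\eta,r)\subset4M(\xi,r).\tag{2.2}$$
Subtracting an affine function, assume $f\ge f(\xi)=0$. Then $f\le r$ on $\xi+M(\xi,r)$, and $f\le r/2$ at $\eta$ and at $\eta':=2\xi-\eta$.

If $z\in M(\xi,r)$, then $\eta\pm z/2\in\xi+M(\xi,r)$. So $\Delta(\eta,z/2)\le2r$, and $z/4\in M(\eta,r)$. If $z\in M(\eta,r)$, then $f(\eta+z)+f(\eta-z)\le2r$. Since $\xi\pm z/2$ is the midpoint of $\eta\pm z$ and $\eta'$, we get $\Delta(\xi,z/2)\le2r$, and $z/4\in M(\xi,r)$. This proves (2.2).

Take a finite subcover and list it by decreasing $r_i$. Keep an index $i$ if $\xi_i+\frac12M_i$ misses the corresponding sets already kept. If $j$ is discarded, there is a kept index $i$ with $r_i\ge r_j$ and a point $\eta$ common to the two sets. By (2.2),
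$$M_j\subset4M(\eta,r_j)\subset4M(\eta,r_i)\subset16M_i .$$
Therefore $\xi_j+\Lambda M_j\subset\xi_i+25\Lambda M_i$. Over the kept indices, the sets $\xi_i+25\Lambda M_i$ cover $Q$ and the sets $\xi_i+\delta M_i$ are disjoint. Comparing measures proves the lemma. □

The following inequality is related to the first variation formula for the Legendre transform. Rotem [12, Proposition 2.1] proves that formula for perturbations $f_0+tg$ with a fixed lower semicontinuous $g$. Here the perturbation varies with $t$, and no equicontinuity of the difference quotients is assumed.

**Proposition 2.4.** *Let $f_t:\mathbb R^d\to\mathbb R$, $0\le t\le t_0$, be convex. Suppose that the functions $g_t:=(f_t-f_0)/t$ are uniformly bounded on bounded sets, and put $g:=\liminf_{t\searrow0}g_t$. Let $Z\subset\mathbb R^d$ be a null set. Then, for almost every $\xi$, the function $f_0$ is differentiable at $\xi$ and its tangent affine function $\ell_\xi$ satisfies, for every $R>0$,*
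$$\inf\{g(\zeta):\zeta\notin Z,\ f_0(\zeta)=\ell_\xi(\zeta)\}\ \le\ \mu_R(\xi):=\liminf_{t\searrow0}\ \min_{|\eta|\le R}\frac{f_t(\eta)-\ell_\xi(\eta)}t.\tag{2.3}$$

*Proof.* **i) Reduction.** The set $\mathcal D$ where $f_0$ is differentiable is Borel and has full measure, and $\nabla f_0$ is continuous on it. The functions $g$ on $\mathbb R^d$ and $\mu_R$ on $\mathcal D$ are Borel, being increasing limits of upper semicontinuous functions.

Fix an integer $R\ge1$ and rationals $c$ and $\varepsilon>0$. Put $W:=\{\zeta\in\mathcal D\setminus Z:g(\zeta)\le c\}$, and choose a $\sigma$-compact set $W'\subset W$ with $\mathcal L(W\setminus W')=0$. Then $\nabla f_0(W')$ is $\sigma$-compact, so
$$Q_0:=\{\xi\in\mathcal D\cap R\mathbb B:\ \mu_R(\xi)<c-3\varepsilon,\ \nabla f_0(\xi)\notin\nabla f_0(W')\}$$
is Borel. Points with the same gradient have the same tangent function, and $\mu_R$ is nonincreasing in $R$. Hence every $\xi\in\mathcal D$ violating (2.3) belongs to one of these countably many sets $Q_0$. It suffices to show that each is null.

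Suppose that $Q_0$ contains a compact set $Q$ of positive measure. Choose $L\ge|c|+3\varepsilon$ with $|g_t|\le L$ on $(R+1)\mathbb B$, and put
$$s:=\frac{\varepsilon}{2L},\qquad\delta:=\frac{\varepsilon}{4L},\qquad\Lambda:=\frac{2R}s .$$

**ii) A region on which $g_t\le c$.** Let $\xi\in Q$ and $j\in\mathbb N$. Write $\varphi_t:=f_t-\ell_\xi$, so that $\varphi_0\ge0$. There are $t<1/j$ and $\eta\in R\mathbb B$ with $\varphi_t(\eta)\le(c-3\varepsilon)t$. Then $\varphi_0\le2Lt$ on $[\xi,\eta]$ and $\varphi_t(\xi)\le Lt$. At $\omega:=(1-s)\eta+s\xi$, convexity gives
$$\varphi_t(\omega)\le(c-3\varepsilon+2sL)t=(c-2\varepsilon)t .$$

Let $M:=M(\omega,2Lt)$, formed with $f_0$. For $z\in M$ we have $\varphi_0(\omega+z)\le2Lt+2\varphi_0(\omega)\le6Lt$. Thus $\varphi_t(\omega+z)\le7Lt$, and
$$\varphi_t(\omega+\delta z)\le(1-\delta)(c-2\varepsilon)t+7\delta Lt\le ct .$$
Since $tg_t\le\varphi_t$, we obtain
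$$g_t\le c\quad\text{and}\quad0\le f_0-\ell_\xi\le6Lt\qquad\text{on }\omega+\delta M.\tag{2.4}$$

The vector $z_0:=s(\xi-\eta)$ satisfies $\omega\pm z_0\in[\xi,\eta]$. Hence $\Delta(\omega,z_0)\le4Lt$ and $z_0/(2R)\in M$. Consequently
$$\xi-\omega=(1-s)z_0/s\in(1-s)\Lambda M\subset\Lambda\operatorname{int}M .$$

**iii) Conclusion.** For each $j$, Lemma 2.3 gives a finite union $U_j\subset(R+1)\mathbb B$ of sets $\omega+\delta M$, with $\mathcal L(U_j)\ge(\delta/(25\Lambda))^d\mathcal L(Q)$. The points lying in infinitely many $U_j$ therefore form a set of positive measure. Choose one such point $\zeta\in\mathcal D$ outside $Z\cup(W\setminus W')$.

The first inequality in (2.4) gives $g(\zeta)\le c$, so $\zeta\in W'$. The second, with the compactness of $Q$, gives $f_0(\zeta)=\ell_\xi(\zeta)$ for some $\xi\in Q$. Then $\nabla f_0(\xi)=\nabla f_0(\zeta)\in\nabla f_0(W')$, a contradiction. □

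## 3. EPI-DIFFERENTIABILITY OF THE SUPPORT FUNCTION AND ITS CONVERSE

Demyanov, Lemaréchal and Zowe [7] approximate $F$ under the assumption that its support function has directional derivatives. Several notions of set-valued differentiability are compared in [3]. Our first theorem shows what remains of [1, Theorem 3.3], in our setting, when the equi-Lipschitz hypothesis is removed. Its first assertion requires no differentiability at all.

**Theorem 3.1.** *There is a negligible set $A\subset\partial C$ such that, for all $y\in\partial C\setminus A$, $u\in\operatorname{ri}N(y)$ and $v\in X$,*
$$q^+(u,v)=\sup\{\langle u,w\rangle:\ z\in C^u,\ w\in D^+F_z(v)\}.\tag{3.1}$$
*For such $u$, if $F$ is proto-differentiable at $(\bar x,z)$ for every $z\in C^u$, then $\delta^*_{F(\cdot)}(u)$ is epi-differentiable at $\bar x$ and*
$$q(u,v)=\sup_{z\in C^u}\delta^*_{DF_z(v)}(u).$$

*Proof.* The inequality "$\ge$" in (3.1) follows from (2.1). Under proto-differentiability, (2.1) also bounds the right side by $q^-(u,v)$, so the second assertion follows from the first.

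Both sides of (3.1) are Lipschitz in $v$. As $X$ is separable, we may fix $v$ and allow $A$ to depend on it. Put $C_t:=F(\bar x+tv)$ and $\beta:=\alpha\|v\|$.

**i) Normal components.** Let $u\in\operatorname{ri}N(y)$ and $z\in C^u$. The linear function $\langle\cdot,y-z\rangle$ is nonnegative on $N(y)$ and vanishes at $u$, so it vanishes on $N(y)$. Hence
$$C^u=C\cap(y+N(y)^\perp),\qquad N(y)\subset N(z).\tag{3.2}$$

Let $w_j\in D_{t_j}F_z(v)$, with $\langle u,w_j\rangle$ bounded below. For small $e\in\operatorname{span}N(y)$ we have $u\pm e\in N(z)$, so $\langle u\pm e,w_j\rangle\le\beta|u\pm e|$. Therefore
$$\langle e,w_j\rangle\ \text{ is bounded for each }e\in\operatorname{span}N(y).\tag{3.3}$$

If $y\in\Sigma_0$, take $z=y$ and choose $t_j\searrow0$ and $w_j$ with $\langle u,w_j\rangle\to q^+(u,v)$. By (3.3), $(w_j)$ has a cluster point. This proves (3.1) at every point of $\Sigma_0$.

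**ii) Projection of a stratum.** Let $1\le k\le n-1$. For a coordinate subspace $V$ of dimension $k$, put
$$\Sigma_V:=\{y\in\Sigma_k:\mathbb R^n=\operatorname{span}N(y)\oplus V\}.$$
These finitely many sets cover $\Sigma_k$. Fix $V$, and let $\pi,\pi^\perp$ be the orthogonal projections onto $V,V^\perp$. For $y\in\Sigma_V$, the map $\pi^\perp$ is an isomorphism of $\operatorname{span}N(y)$ onto $V^\perp$.

We need the following form of the classical rectifiability of $\Sigma_k$ (see [2]):
$$E\subset V,\ \mathcal H^k(E)=0\ \Longrightarrow\ \mathcal H^k(\Sigma_V\cap\pi^{-1}E)=0.\tag{3.4}$$
To prove it, cover $\Sigma_V$ by the sets
$$\Sigma_{a,m}:=\{y\in\Sigma_V:\ a+m^{-1}(\mathbb B\cap V^\perp)\subset\pi^\perp(N(y)\cap m\mathbb B)\},$$
where $a\in V^\perp$ is rational and $m\in\mathbb N$. Given $y,y'\in\Sigma_{a,m}$ and a unit vector $e\in V^\perp$, choose $u\in N(y)\cap m\mathbb B$ and $u'\in N(y')\cap m\mathbb B$ with $\pi^\perp u=a$ and $\pi^\perp u'=a+e/m$. From $\langle u-u',y-y'\rangle\ge0$ we get
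$$\langle e,y-y'\rangle\le2m^2|\pi(y-y')|.$$
Thus the restriction of $\pi$ to $\Sigma_{a,m}$ has a Lipschitz inverse, and (3.4) follows.

**iii) A dense set of normals.** For rational $a\in V^\perp$ and $m\in\mathbb N$, define
$$f_t(\eta):=\min_{p\in C_t}\big(m|\pi p-\eta|-\langle a,p\rangle\big),\qquad\eta\in V.$$
These functions are convex, and $|f_t-f_0|\le(m+|a|)\beta t$. Apply Proposition 2.4, with $Z=\emptyset$, to each of these countably many families. Let $E$ be the union of the exceptional sets. By (3.4), it suffices to consider $y\in\Sigma_V$ with $\xi:=\pi y\notin E$.

Suppose first that $u\in\operatorname{ri}N(y)$ and that $a:=\pi^\perp u$ is rational. Take $m\ge|u|+1$, and put
$$\ell(\eta):=\langle u,\eta\rangle-h(u),\qquad\gamma(\eta):=m|\eta|+\langle u,\eta\rangle\ge|\eta|.$$
Then
$$f_t(\eta)-\ell(\eta)=\min_{p\in C_t}\big(h(u)-\langle u,p\rangle+\gamma(\pi p-\eta)\big).\tag{3.5}$$
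In particular $f_0\ge\ell$, with equality exactly on $\pi(C^u)$. Hence $\ell=\ell_\xi$. For large $R$, (3.5) also gives $\min_{|\eta|\le R}(f_t-\ell)(\eta)=-tq_t(u,v)$, so $\mu_R(\xi)=-q^+(u,v)$.

Let $\varepsilon>0$. By (2.3), there are $z\in C^u$ and $t_j\searrow0$ such that
$$(f_{t_j}-\ell)(\pi z)\le t_j(\varepsilon-q^+(u,v)).$$
Choose minimizers $p_j$ in (3.5), and put $w_j:=(p_j-z)/t_j\in D_{t_j}F_z(v)$. We obtain
$$|\pi w_j|+q^+(u,v)-\varepsilon\le\langle u,w_j\rangle\le\beta|u|.$$
Thus $(\pi w_j)$ is bounded and (3.3) applies. Since $\operatorname{span}N(y)+V=\mathbb R^n$, the sequence $(w_j)$ is bounded. A cluster point $w$ lies in $D^+F_z(v)$ and satisfies $\langle u,w\rangle\ge q^+(u,v)-\varepsilon$. This proves (3.1) for $u$.

**iv) All normals.** The normals treated in iii) are dense in $\operatorname{ri}N(y)$. On this set the left side of (3.1) is a finite upper limit of convex functions. The right side is a finite supremum of linear functions, because $C^u$ is independent of $u$ by (3.2). Both sides are therefore convex and continuous on $\operatorname{ri}N(y)$, and they agree there. □

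We turn to the converse. Aleksandrov's variational lemma [13, Lemma 7.5.3] and its pointwise form in [9, Section 4] assume uniform convergence of the difference quotients. Daniilidis and Quincampoix [6, proof of Theorem 5.5] pass from the support function to the graph at smooth points of strictly convex values, assuming that exposed points depend on $x$ in a uniformly Lipschitz way. None of these assumptions is made below.

**Theorem 3.2.** *For almost every $u\in\mathbb R^n$, the face $C^u$ is a single point $y$ and, for all $v\in X$,*
$$D^-F_y(v)=\{w:\langle e,w\rangle\le q^-(e,v)\text{ for all }e\in N(y)\}.\tag{3.6}$$
*If $\delta^*_{F(\cdot)}(e)$ is epi-differentiable at $\bar x$ for almost every $e$, then $F$ is also proto-differentiable at $(\bar x,y)$ for almost every $u$. Thus the boundary points where these conclusions fail form a set of zero Gauss curvature.*

*Proof.* Let $Z\subset\mathbb R^n$ be any null set. Apply Proposition 2.4 to the families
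$$f_t(e):=\delta^*_{F(\bar x+tv')}(e)-t\langle e,w'\rangle+t\varepsilon|e|,$$
where $v'$ ranges over a countable dense subset of $X$, $w'\in\mathbb Q^n$, and $\varepsilon>0$ is rational. In each case $f_0=h$.

Let $u$ lie outside all the exceptional sets. Then $C^u=\{y\}$ with $y=\nabla h(u)$. Moreover, $\ell_u=\langle\cdot,y\rangle$ and $\{h=\ell_u\}=N(y)$. The dual formula for the distance to a convex set gives
$$\min_{|e|\le1}\frac{f_t(e)-\ell_u(e)}t=-d\big(w',D_tF_y(v')+\varepsilon\mathbb B\big).$$

Suppose that $v$ and $w$ satisfy
$$\langle e,w\rangle\le q^-(e,v)\qquad\text{for all }e\in N(y)\setminus Z.\tag{3.7}$$
Given $\varepsilon$, choose $v',w'$ with $\alpha\|v-v'\|+|w-w'|\le\varepsilon$. On $N(y)\setminus Z$ we have
$$g(e)=q^-(e,v')-\langle e,w'\rangle+\varepsilon|e|\ge0 .$$
By (2.3) with $R=1$, the distance above tends to $0$. Hence $\limsup_{t\searrow0}d(w,D_tF_y(v))\le2\varepsilon$. As $\varepsilon$ is arbitrary, $w\in D^-F_y(v)$. Together with (2.1), this proves (3.6).

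For the second assertion, let $Z$ be the set of $e$ for which epi-differentiability fails. By (2.1), every $w\in D^+F_y(v)$ satisfies (3.7), and so belongs to $D^-F_y(v)$. □

## 4. SIZE OF THE EXCEPTIONAL SETS

In this section $X=\mathbb R$ and $\bar x=0$. We use the function $\chi(s):=\max(0,1-2|s-1|)$, which vanishes outside $[\frac12,\frac32]$ and satisfies $\chi(s)\le\min(s,1)$ for $s\ge0$.

We first show that Theorem 3.1 detects every direction for which (3.1) is always valid.

**Proposition 4.1.** *For a nonempty compact convex set $C$ and $u\in S$, the following are equivalent:*

i) *formula (3.1) holds at $u$ for every $v$ and every Lipschitz compact convex-valued $F$ with $F(0)=C$;*

ii) *the set $\{y\in\partial C:u\in\operatorname{ri}N(y)\}$ is not negligible;*

iii) *there is $c>0$ such that $d(p,\operatorname{aff}C^u)\le c\,(h(u)-\langle u,p\rangle)$ for all $p\in C$.*

*Proof.* Theorem 3.1 gives ii) ⇒ i). For the other implications, translate so that $0\in C^u$, and put $V:=\operatorname{span}C^u$.

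**iii) ⇒ ii).** For $y\in\operatorname{ri}C^u$ we have
$$u+c^{-1}(\mathbb B\cap V^\perp)\subset N(y)\subset V^\perp .$$
So $u\in\operatorname{ri}N(y)$ and $y\in\Sigma_k$, where $k=\dim V$. Since $\mathcal H^k(\operatorname{ri}C^u)>0$, ii) follows.

**i) ⇒ iii).** Put $\lambda(t):=\max\{d(p,V):p\in C,\ \langle u,p\rangle\ge-t\}$. Shrinking $p$ towards $0$ shows that
$$d(p,V)\le\lambda(t)\big(1-\langle u,p\rangle/t\big)\qquad(p\in C,\ t>0).\tag{4.1}$$
If iii) fails, it follows that $\lambda(t)/t\to\infty$ as $t\searrow0$.

Choose $t_i>0$ with $t_{i+1}\le t_i/4$, and maximizers $z_i$ for $\lambda(t_i)$, such that $b_i:=-\langle u,z_i\rangle/t_i$ converges to some $b\in[0,1]$. Define
$$F(t):=\operatorname{co}\big(C\cup\{z_i+2t_i\chi(t/t_i)u\}\big)\quad\text{for }t\in[t_i/2,3t_i/2],$$
and $F(t):=C$ elsewhere. This mapping is Lipschitz, and $q^+(u,1)\ge2-b$.

Let $z\in C^u$ and $z+tw\in F(t)$, with $t\searrow0$ and $w$ bounded. Outside the intervals above, $\langle u,w\rangle\le0$. Inside them, write
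$$z+tw=(1-s)p+s\big(z_i+2t_i\chi(t/t_i)u\big),\qquad p\in C,\ s\in[0,1],$$
and put $r:=-(1-s)\langle u,p\rangle\ge0$. Taking distances to $V$ and using (4.1) gives
$$s\lambda(t_i)\le\lambda(t_i)(1-s+r/t_i)+O(t_i).$$
Hence $r/t\ge r/(2t_i)\ge s-\frac12-o(1)$. Therefore
$$\langle u,w\rangle\le s(2-b_i)-r/t\le\tfrac32-b+o(1).$$
The right side of (3.1), for $v=1$, is thus at most $\frac32-b$, so i) fails. □

The next theorem shows that the two measures of Section 3 cannot be exchanged. A *convex body* is a compact convex set with nonempty interior. Convex bodies form a Baire space for the Hausdorff metric, and the smooth, strictly convex ones form a residual subset [10].

**Theorem 4.2.** *Let $n\ge2$. For every $C$ in a residual set of smooth, strictly convex bodies, there are Lipschitz compact convex-valued mappings $F$ and $G$, defined near $0\in\mathbb R$, with $F(0)=G(0)=C$ and the following properties.*

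i) *$F$ is proto-differentiable at $(0,y)$ for every $y\in C$. For almost every $u$, the function $\delta^*_{F(\cdot)}(u)$ has no right derivative at $0$.*

ii) *$\delta^*_{G(\cdot)}(u)$ is epi-differentiable at $0$ for every $u$. For $\mathcal H^{n-1}$-almost every $y\in\partial C$, the mapping $G$ is not proto-differentiable at $(0,y)$.*

The proof uses a lemma on cutting off the vertices of a polytope.

**Lemma 4.3.** *Let $P$ be an $n$-dimensional polytope, $n\ge2$. Suppose that the normal cone $N_p$ at each vertex $p$ satisfies $\operatorname{diam}(N_p\cap S)<\frac1{12}$. There are unit vectors $a_p^1,a_p^2\in\operatorname{int}N_p$ such that the following holds for all small $\tau>0$. For each vertex $p$ and each $u\in N_p\cap S$, there is $i\in\{1,2\}$ such that, for every $s\in[0,2\tau]$, some $z\in P$ satisfies*
$$\langle u,z\rangle\ge\delta_P^*(u)-\tfrac34s,\qquad\langle a_p^i,z\rangle=\delta^*_P(a_p^i)-s,$$
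$$\langle a_{p'}^i,z\rangle\le\delta^*_P(a_{p'}^i)-2\tau\quad\text{for all vertices }p'\ne p.$$

*Proof.* Put $D:=\operatorname{diam}(N_p\cap S)>0$, and choose $a_p^1,a_p^2$ with $|a_p^1-a_p^2|\ge\frac23D$. The vectors $b^i:=u-\frac34a_p^i$ satisfy $|b^i|^2=\frac1{16}+\frac34|u-a_p^i|^2$, so $\frac14\le|b^i|\le\frac14+\frac32D^2$. If both belonged to $N_p$, we would have
$$\tfrac12D\le|b^1-b^2|\le\tfrac14D+3D^2,$$
contrary to $D<\frac1{12}$.

Thus $\langle b^i,\tilde p-p\rangle>0$ for some $i$ and some vertex $\tilde p$. The vector $w:=(\tilde p-p)/\langle a_p^i,p-\tilde p\rangle$ satisfies $\langle a_p^i,w\rangle=-1$ and $\langle u,w\rangle>-\frac34$. Take $z:=p+sw$. Only finitely many vectors $w$ occur, and $\langle a_{p'}^i,p\rangle<\delta_P^*(a_{p'}^i)$ for $p'\ne p$. The remaining requirements therefore hold for all small $\tau$. □

*Proof of Theorem 4.2.* **a) The residual set.** For $j\ge12$, consider the $n$-dimensional polytopes $P$ with $\operatorname{diam}(N_p\cap S)<1/j$ at every vertex. They are dense, since by compactness they include all polytopes close enough to a given smooth body. For each such $P$, choose successively:

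- vectors $a_p^i$ and a number $\tau<1/j$ as in Lemma 4.3;
- a compact set $\Gamma\subset S\cap\bigcup_p\operatorname{int}N_p$ with $\mathcal H^{n-1}(S\setminus\Gamma)<2^{-j}$;
- a number $\rho\in(0,\tau/j)$ such that every body $C$ within distance $\rho$ of $P$ satisfies
$$C^u\subset p+(\tau/j)\mathbb B\qquad\text{for all vertices }p\text{ and all }u\in\Gamma\cap N_p.\tag{4.2}$$

The last choice is possible because $\Gamma\cap N_p$ is a compact subset of $\operatorname{int}N_p$. The open balls of radius $\rho$ about these polytopes have a dense open union $\mathcal U_j$. We prove i) for every smooth $C\in\bigcap_j\mathcal U_j$.

**b) The mapping $F$.** For each $j$, fix a polytope $P_j$ whose ball contains $C$, with its data $\tau_j,\Gamma_j,\rho_j$. Keep an infinite set of indices $j$ for which the intervals $[\tau_j/8,3\tau_j/2]$ are disjoint. From now on $j$ ranges over this set. Put
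$$t_j^1:=\tau_j,\qquad t_j^2:=\tau_j/4,\qquad I_j^i:=[t_j^i/2,3t_j^i/2],$$
$$E_m:=\bigcap_{j\ge m}\Gamma_j,\qquad\theta:=\sum_{m\ge1}2^{-m}\mathbf 1_{E_m}.$$
The function $\theta:S\to[0,1]$ is upper semicontinuous. It is positive exactly at those $u$ that belong to $\Gamma_j$ for all large $j$, hence almost everywhere.

For each vertex $p$ of $P_j$, set $\theta_j^i(a_p^i):=\max_{N_p\cap S}\theta$, and let $\theta_j^i$ vanish at all other points of $S$. For $t\in I_j^i$, with $c:=\chi(t/t_j^i)$, put
$$\theta_t:=\max\{\min(1,2c)\,\theta_j^i,\ \min(1,2-2c)\,\theta\}.$$
For other $t>0$, put $\theta_t:=\theta$. Since the diameters of the sets $N_p\cap S$ tend to zero,
$$\limsup_{t\searrow0,\ a\to u}\theta_t(a)\le\theta(u).\tag{4.3}$$

Define $F(t):=C$ for $t\le0$ and, for small $t>0$,
$$F(t):=\{z:\langle a,z\rangle\le h(a)-t\theta_t(a)\text{ for all }a\in S\}.$$
The functions $t\mapsto t\theta_t(a)$ are $7$-Lipschitz. With the origin placed in $\operatorname{int}C$, the right sides are at least some $r>0$ for small $t$. Thus $F(t)\subset(1+7|t-t'|/r)F(t')$, and $F$ is Lipschitz near $0$.

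**c) Proto-differentiability.** If $y\in\operatorname{int}C$, the sets $D_tF_y(v)$ converge to $\mathbb R^n$. If $v\le0$, they converge to the tangent cone of $C$ at $y$. By homogeneity, it remains to consider $v=1$ and $y\in\partial C$. Let $u$ be the unit normal at $y$. We claim that
$$D^+F_y(1)=D^-F_y(1)=\{w:\langle u,w\rangle\le-\theta(u)\}.\tag{4.4}$$

Suppose $\langle u,w\rangle<-\theta(u)$. By (4.3), for small $t$ the point $y+tw$ satisfies the constraints indexed by a fixed neighbourhood of $u$. Outside this neighbourhood, smoothness gives a positive lower bound for $h(a)-\langle a,y\rangle$. Hence $y+tw\in F(t)$ for all small $t$. The closed set $D^-F_y(1)$ therefore contains the half-space in (4.4).

Conversely, let $y+tw\in F(t)$, with $t\searrow0$ and $w$ bounded. If $\theta_t(u)\ge\theta(u)$, then $\langle u,w\rangle\le-\theta(u)$. Otherwise $\theta(u)>0$, and $t$ lies in some $I_j^i$ with $\theta_t\ge\theta_j^i$. For small $t$ we then have $u\in\Gamma_j\cap N_p$ for a vertex $p$ of $P_j$. With $a:=a_p^i$, (4.2) gives
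$$h(a)-\langle a,y\rangle\le2\tau_j/j\le16t/j .$$
Thus $\langle a,w\rangle\le-\theta(u)+16/j$. Since $|a-u|<1/j$, this proves (4.4).

**d) The support function.** There are arbitrarily small $t$ with $\theta_t=\theta$, so $q^-(u,1)\le-\theta(u)$ for every $u\in S$.

Given $u$ and $j$, choose a vertex $p$ of $P_j$ with $u\in N_p$, and let $i$ be given by Lemma 4.3. At $t=t_j^i$ we have $\theta_t=\theta_j^i$. Apply the lemma with
$$s:=t\theta_t(a_p^i)+2\rho_j\le2\tau_j,$$
and take $z'\in C$ within distance $\rho_j$ of the resulting point $z$. The last two relations of the lemma show that $z'\in F(t)$. The first gives
$$q_{t_j^i}(u,1)\ge-\tfrac34\theta_j^i(a_p^i)-14/j\ge-\tfrac34\theta(u)-o(1).\tag{4.5}$$
Hence $q^+(u,1)>q^-(u,1)$ whenever $\theta(u)>0$. This proves i).

**e) Polarity.** Let $\Phi$ be Lipschitz with compact convex values and $0\in\operatorname{int}\Phi(0)$. Its gauges $\gamma_t=\delta^*_{\Phi(t)^\circ}$ are equi-Lipschitz for small $t$. We claim that if $\Phi$ is proto-differentiable at $(0,y)$, where $y\in\partial\Phi(0)$, then $t\mapsto\gamma_t(y)$ has a right derivative at $0$.

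Write $1/\gamma_t(y)=1+tr_t$. The numbers $r_t$ are bounded, and $r_ty\in D_t\Phi_y(1)$. For $r:=\limsup_{t\searrow0}r_t$, we get $ry\in D^+\Phi_y(1)=D^-\Phi_y(1)$. Hence $\gamma_t((1+tr)y)\le1+o(t)$, that is, $r_t\ge r-o(1)$. The claim follows.

Now suppose that $0\in\operatorname{int}C$ and that $C^\circ$ is one of the bodies treated in a)–d), with mapping $F$. Then $G(t):=F(t)^\circ$ is Lipschitz near $0$ and constant for $t\le0$. The claim for $\Phi=F$ shows that every support function of $G$ is epi-differentiable at $0$. The claim for $\Phi=G$ shows that $G$ is not proto-differentiable at $(0,y)$, $y\in\partial C$, whenever $\theta(y/|y|)>0$. Radial projection from $\partial C$ to $S$ is bi-Lipschitz, so ii) holds.

Finally, for each $c\in\mathbb Q^n$, the map $C\mapsto(C-c)^\circ$ is a homeomorphism between the open sets $\{C:c\in\operatorname{int}C\}$ and $\{C:0\in\operatorname{int}C\}$. The bodies for which ii) fails are therefore meagre in each of countably many open sets covering the space. This completes the proof. □

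**Remark 4.4.** The volume of $G(t)$ has no right derivative at $0$. Indeed, with $h$ and $q_t=q_t(\cdot,1)$ referring to $F=G^\circ$, polar coordinates give
$$t^{-1}\big(\mathcal L(G(t))-\mathcal L(G(0))\big)=-\int_Sh^{-n-1}q_t\,d\mathcal H^{n-1}+O(t).$$
By (2.1) and (4.4), $q^-\ge-\theta$. So $q_t\to-\theta$ along the times with $\theta_t=\theta$, while (4.5) gives $\liminf_j(q_{t_j^1}+q_{t_j^2})\ge-\frac74\theta$. Dominated convergence and Fatou's lemma exclude a limit. Thus uniform convergence in Aleksandrov's lemma cannot be weakened to bounded pointwise convergence, even at a smooth, strictly convex body.

## 5. OPTIMALITY CONDITIONS

For $y\in C$, consider the problem
$$(P_y)\qquad\text{maximize }f(x)\text{ subject to }y\in F(x),$$
where $f:X\to\mathbb R\cup\{+\infty\}$ is finite at $\bar x$. Write $F^-(y)$ for its feasible set and $K(F^-(y),\bar x)$ for the contingent cone to that set. Following [1], call $\bar x$ *regular* for $(P_y)$ if, for some $\lambda>0$,
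$$d(y,F(x))\ge\lambda\,d(x,F^-(y))\qquad\text{for all }x\text{ near }\bar x .$$
When all the support functions are epi-differentiable at $\bar x$, put
$$H_y:=\{v\in X:q(e,v)\ge0\text{ for all }e\in N(y)\}.$$

This is the cone $H_{F-y}(\bar x)$ of [1]. In [1, Lemma 4.4] it is identified with the contingent cone, and with a cone defined by epi-gradients, under upper semicontinuity of the epi-gradients. The first identification survives without that assumption outside a set of zero Gauss curvature.

**Theorem 5.1.** *Suppose that $\delta^*_{F(\cdot)}(u)$ is epi-differentiable at $\bar x$ for every $u$. For every $y\in\partial C$ outside a set of zero Gauss curvature, independent of $f$, the following holds. If $\bar x$ is regular for $(P_y)$, then*
$$K(F^-(y),\bar x)=H_y .$$
*If, in addition, $\bar x$ is a local solution and $f$ is epi-differentiable at $\bar x$, then its epi-derivative satisfies $f'_{\bar x}(v)\le0$ for all $v\in H_y$.*

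*Proof.* Let $y$ satisfy (3.6). If $v\in K(F^-(y),\bar x)$, then $0\in D^+F_y(v)$, and (2.1) gives $v\in H_y$.

If $v\in H_y$, then (3.6) gives $d(y,F(\bar x+tv))=o(t)$. By regularity, there are $v_t\to v$ with $\bar x+tv_t\in F^-(y)$. So $v$ is a contingent direction. At a local solution,
$$f'_{\bar x}(v)\le\liminf_{t\searrow0}t^{-1}\big(f(\bar x+tv_t)-f(\bar x)\big)\le0 .\qquad\square$$

We close with the perturbed convex program
$$(P^*_{u,x})\qquad\text{maximize }\langle u,y\rangle\text{ subject to }y\in F(x),$$
whose value is $\delta^*_{F(x)}(u)$. By Theorem 4.2, this value may fail to be directionally differentiable for almost every objective, although the constraints can be linearized at every feasible point of the unperturbed problem. A condition on the single set $F(\bar x)$ rules this out. The semialgebraic case uses a generic nondegeneracy argument of the kind developed in [4].

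**Theorem 5.2.** *Suppose that $F$ is proto-differentiable at $(\bar x,y)$ for every $y\in C$. Suppose also that $C$ is semialgebraic, or is a convex body with $C^{1,1}$ boundary. Then, for almost every $u$, the problem $(P^*_{u,\bar x})$ has a unique solution $y$, and the value function is epi-differentiable at $\bar x$ with*
$$q(u,v)=\sup\{\langle u,w\rangle:w\in DF_y(v)\}\qquad\text{for all }v\in X .$$

*Proof.* The solution is unique wherever $h$ is differentiable, hence for almost every $u$. By Theorem 3.1, it suffices to show that almost every $u$ lies in $\operatorname{ri}N(y)$ for some $y\in\partial C\setminus A$.

If $\partial C$ is $C^{1,1}$, then $\partial C=\Sigma_{n-1}$ and the Gauss map is a Lipschitz surjection onto $S$. It sends $A$ to a null set, which proves this case.

If $C$ is semialgebraic, so is $h$. On an open set of full measure, $h$ is then $C^2$ and its Hessian has locally constant rank. By the rank theorem, this set is covered by countably many open sets $U$ on each of which $\nabla h$ is a submersion onto a $C^1$ manifold $M\subset\partial C$, of some dimension $k$.

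For $u\in U$ and $y=\nabla h(u)$, the cone $N(y)$ lies in $(T_yM)^\perp$. It contains the fibre of $\nabla h$ through $u$, which is a manifold of dimension $n-k$. Hence $y\in\Sigma_k$ and $u\in\operatorname{ri}N(y)$. Finally, $\mathcal H^k(A\cap M)=0$, so the inverse image of $A\cap M$ under the submersion is null by Fubini's theorem. □
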